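# How Much of Her Own Belief-Generating Map Is an Introspective Player Certain of?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a player is certain of each of her beliefs, is she certain of them together? Fukuda (2021) shows that she is when her beliefs are consistent and closed under countable conjunction. This paper studies what remains without conjunction. Suppose that a player believes the events to which she assigns probability at least $p>1/2$, and that this one belief operator satisfies Positive and Negative Introspection. The paper shows: at each state, the events can be divided into at most $2^{36/(2p-1)^2}$ classes so that she is certain of the value of her belief-generating map on each class. The bound holds on every measurable state space. Exponentially many classes in $1/(2p-1)$ may be needed, and for $p\le 1/2$ infinitely many may be needed. The paper then turns to arbitrary monotone, consistent and introspective beliefs. The events of which such a player is certain form an ortholattice, and every non-trivial complete ortholattice occurs. For such players who are certain of their own strategies, distributivity of these lattices ensures that common belief in (ordinal) rationality leads to iterated strict dominance. Every non-distributive case yields a counterexample after one state is added.

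## 1 Introduction

An analyst who writes down a belief model usually takes for granted that each player understands how her own beliefs are generated. Fukuda [5, 6] turns this assumption into a statement inside the model. He regards a player's belief-generating map as a signal and asks whether she is certain of it. Under Consistency and Countable Conjunction, she is if and only if her beliefs are introspective [5, Proposition 1].

Conjunction matters here. Introspection makes the player believe each true statement "I believe $E$" or "I do not believe $E$." Certainty of the map requires her to believe such statements jointly. Belief with probability at least $p<1$ generally fails conjunction, as the lottery paradox shows [13]. How badly can an introspective player suffer from a lottery paradox about her own beliefs?

This paper has two objectives. The first is to answer this question. At a given state, I count the pieces into which the belief-generating map must be cut for the player to be certain of the value of each piece. Fukuda's certainty is the case of one piece.

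The main result, Theorem 2, states that for $p>1/2$ an introspective $p$-believer needs a number of pieces bounded in terms of $p$ alone. The state space is arbitrary, there is no prior, and she need not be certain of her numerical probabilities. The logarithm of the best bound is at least of order $(2p-1)^{-1}$ and at most of order $(2p-1)^{-2}$ as $p\downarrow 1/2$. I do not determine the exact order. There is no bound for $p\le1/2$, and none for general monotone, consistent and introspective beliefs. Theorem 3 extends the bound to common certainty of the model, with no dependence on the number of players.

The second objective is to describe how the pieces fit together and why this matters in games. For monotone, consistent and introspective beliefs, Theorem 1 shows that the events of which the player is certain form an ortholattice. Every non-trivial complete ortholattice arises, including the quantum logic of a Hilbert space [2]. By contrast, the main result rules out the quantum logic of even a plane for $p$-beliefs with $p>1/2$. Theorem 4 identifies distributivity as the property of the lattice that takes such players, when certain of their own strategies, from common belief in rationality to iterated elimination of strictly dominated actions (IESDA).

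The closest work is [5, 6], whose definitions I use. Samet [17] studies a player's certainty of her numerical probabilities, which involves all thresholds at once. Here only one threshold is restricted. Beliefs made of several internally conjunctive fragments appear in the logic of local reasoning [3], and weakly aggregative modal logics impose bounded forms of conjunction (e.g., [14]). There the weak form of conjunction is built into the semantics. Here a bound on the number of fragments, for beliefs about one's own beliefs, is derived from introspection. To my knowledge, no such bound was known. Ortholattices enter modal and epistemic logic by other routes in [7, 10].

Several tools are borrowed. The lattice of fixed points of a monotone idempotent operator is a standard object in mathematical morphology; see [9] for self-dual operators. Theorem 1 uses the set representation of orthocomplemented posets [12], and Theorem 4 uses a criterion for distributivity that goes back to [11]. The proof of Theorem 2 recovers a set from its trace on a random sample, as in [1], and accounts for the information in the sample as in [8].

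Section 2 sets up the framework. Section 3 describes the events of which a player is certain. Section 4 presents the main result, and Section 5 extends it to common certainty. Section 6 studies games. Proofs are in the Appendix.

## 2 Framework

### 2.1 A Belief Model

Let $I$ be a non-empty finite set of players and $(\Omega,\mathcal D)$ a non-empty measurable space. Player $i$ has a *belief operator* $B_i:\mathcal D\to\mathcal D$. Throughout, belief operators are monotone: $E\subseteq F$ implies $B_i(E)\subseteq B_i(F)$. I drop the subscript when only one player is involved.

Write $B_I(E)=\bigcap_iB_i(E)$. An event $F$ is *self-evident* to $i$ if $F\subseteq B_i(F)$, and *publicly evident* if $F\subseteq B_I(F)$. Following [16], an event $E$ is *common belief* at $\omega$, written $\omega\in C(E)$, if $\omega\in F\subseteq B_I(E)$ for some publicly evident $F$.

A *type mapping* $\tau$ assigns to each state a countably additive probability measure on $(\Omega,\mathcal D)$, with $\omega\mapsto\tau(\omega)(E)$ measurable for every event $E$. For $p\in(0,1]$, a *$p$-belief operator* is an operator of the form
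$$B(E)=\{\omega\mid\tau(\omega)(E)\ge p\}.$$

### 2.2 Properties of Beliefs

I use three properties, each required for all events $E$.

1. *Consistency*: $B(E)\cap B(E^c)=\emptyset$.
2. *Positive Introspection*: $B(E)\subseteq B(B(E))$.
3. *Negative Introspection*: $B(E)^c\subseteq B(B(E)^c)$.

Call $B$ *introspective* if it has the last two. A $p$-belief operator with $p>1/2$ is consistent. No conjunction property is assumed.

### 2.3 Certainty, Whole and in Pieces

Let $f:\Omega\to X$, and let $\mathcal X$ be a collection of subsets of $X$ whose preimages are events. As in [5], the player is *certain of the value of $f$ at $\omega$ with respect to $\mathcal X$* if $\omega\in B(f^{-1}(F))$ whenever $f(\omega)\in F\in\mathcal X$. She is *certain of $f$* if this holds at all states. Replacing $B$ by $C$ defines common certainty.

Her belief-generating map, or *qualitative-type mapping*, is $t_B:\Omega\to\{0,1\}^{\mathcal D}$, where $t_B(\omega)(E)=1$ iff $\omega\in B(E)$. Put $\beta_E=\{\nu\in\{0,1\}^{\mathcal D}\mid\nu(E)=1\}$, so that $t_B^{-1}(\beta_E)=B(E)$.

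**Definition 1.** The *fragmentation* $n_B(\omega)$ is the least $n$ for which $\mathcal D$ is a union of collections $\mathcal E_1,\dots,\mathcal E_n$ such that, for each $k$, the player is certain of the value of $t_B$ at $\omega$ with respect to $\sigma(\{\beta_E\mid E\in\mathcal E_k\})$. If there is no such $n$, then $n_B(\omega)=\infty$.

Thus she is certain of her qualitative-type mapping in the sense of [5] iff $n_B\equiv1$.

Let $\mathcal L_B=\{E\in\mathcal D\mid B(E)=E\}$. Call $U_1,\dots,U_n\in\mathcal L_B$ *incompatible at $\omega$* if all of them contain $\omega$ and $\omega\notin B(U_k\cap U_l)$ for $k\ne l$. No two of them can belong to one collection in Definition 1, because $t_B^{-1}(\beta_{U_k}\cap\beta_{U_l})=U_k\cap U_l$. Hence
$$n\le n_B(\omega)\quad\text{whenever } U_1,\dots,U_n\text{ are incompatible at }\omega.\tag{1}$$

## 3 What Is an Introspective Player Certain of?

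I start by interpreting $\mathcal L_B$.

**Lemma 1.** *Let $B$ be consistent and introspective. For an event $E$, the following are equivalent: (i) $E$ and $E^c$ are self-evident; (ii) $E\in\mathcal L_B$; (iii) $E=B(F)$ for some event $F$.*

Condition (i) says that the player is certain of the indicator function of $E$. So the yes–no questions of which she is certain are exactly those of the form "do I believe $F$?"

An *ortholattice* is a bounded lattice with an order-reversing involution $a\mapsto a'$ such that $a\wedge a'=0$. It satisfies De Morgan's laws, but it need not be distributive.

**Theorem 1.**

1. *Let $B$ be consistent and introspective. Under inclusion and set complement, $\mathcal L_B$ is an ortholattice, with*
$$U\wedge V=B(U\cap V),\qquad U\vee V=B(U\cup V).$$
*It is complete if $\mathcal D=\mathcal P(\Omega)$.*
2. *Every complete ortholattice with $0\neq1$ is isomorphic to $\mathcal L_B$ for some consistent and introspective $B$ on a power set.*

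Distributivity can fail even for probabilistic beliefs on three states.

**Example 1.** Let $\Omega=\{1,2,3\}$ and $1/2<p\le2/3$. At states 1 and 2 the player assigns probability one to the true state. At state 3 her belief is uniform. The $p$-belief operator sends $\{3\}$ to $\emptyset$, sends $\{1,2\}$ to $\Omega$, and fixes the other six events. These six are closed under complement, so it is introspective. For $U=\{1,3\}$ and $V=\{2,3\}$,
$$(U\wedge V)\vee(U\wedge V^c)=\{1\}\ne U.$$

## 4 In How Many Pieces Is a Player Certain of Her Belief-Generating Mapping?

### 4.1 A Bound that Depends Only on the Threshold

Let $N(p)$ be the supremum of $n_B(\omega)$ over all measurable spaces, all introspective $p$-belief operators $B$ on them, and all states $\omega$.

**Theorem 2.**

1. *Let $1/2<p\le1$, and let $d$ be the largest odd integer not exceeding $1/(2p-1)$. Then*
$$\binom{d}{(d+1)/2}\le N(p)\le 2^{36/(2p-1)^2}.$$
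*Moreover, $N(p)=1$ iff $p>2/3$.*
2. *Let $0<p\le1/2$. Some introspective $p$-belief operator has $n_B(\omega)=\infty$ at every state.*

The substance of the theorem is the upper bound. However many events there are, the true statements about the player's beliefs fall into boundedly many groups, and she believes every countable conjunction within a group.

Three remarks are in order. First, events that are incompatible at $\omega$ have $\tau(\omega)$-probability at least $p$, while their pairwise intersections have probability at most $1-p$. This settles the case $p>2/3$. It gives no bound for $p\le(\sqrt5-1)/2$, since infinitely many independent events of probability $p$ satisfy both inequalities.

Second, the proof therefore uses the player's beliefs at other states. It enlarges the complements of an incompatible family, within $\mathcal L_B$, until they are essentially maximal among events missing $\omega$. Adding a set of probability below $2p-1$ to such an event cannot make it believed at $\omega$. By maximality, it then makes it newly believed almost nowhere. This stability allows the event to be predicted from a small random sample of states, and only boundedly many events can be so predictable.

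Third, the pieces must be allowed to depend on the state. In a disjoint union of $m$ copies of Example 1, choose $\{1,3\}$ or $\{2,3\}$ in each copy. Any two of the resulting $2^m$ events are incompatible at some state.

The lower bound comes from the following example.

**Example 2.** Let $p$ and $d$ be as in Part 1, and let $\Omega=\{0,1,\dots,d\}$. At each state $j\ge1$ the player assigns probability one to $j$. At state 0 her belief is uniform on $\{1,\dots,d\}$. Since $1/2<p\le(d+1)/(2d)$, she believes $E$ at 0 iff $E$ contains a majority of $\{1,\dots,d\}$. Thus $B$ is idempotent and commutes with complement, so it is introspective. The events $\{0\}\cup S$, where $S\subseteq\{1,\dots,d\}$ has $(d+1)/2$ elements, are incompatible at 0.

### 4.2 A Weak Distributive Law

Theorem 2 restricts the lattices that probabilistic beliefs can produce.

**Corollary 1.** *Let $B$ be an introspective $p$-belief operator with $p>1/2$, and let $n=2N(p)+1$. For all $U_1,\dots,U_n\in\mathcal L_B$,*
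$$\bigwedge_{k<l}(U_k\vee U_l)\ \subseteq\ \bigvee_{k<l}(U_k\wedge U_l).\tag{2}$$
*In particular, the lattice of closed subspaces of a Hilbert space of dimension at least two does not embed in $\mathcal L_B$.*

For $n=3$, (2) is the median law, which characterizes distributive lattices.

The corollary also separates probabilistic from qualitative introspection. By Theorem 1, some consistent and introspective operator has the subspaces of a plane as its lattice. The proof of Corollary 1 shows that its fragmentation is infinite at every state.

## 5 When Are the Players Commonly Certain of a Belief Model Piece by Piece?

Under Consistency and Countable Conjunction, [5, Theorem 1] characterizes common certainty of the model by the condition
$$B_i(E)\subseteq C(B_i(E))\quad\text{and}\quad B_i(E)^c\subseteq C(B_i(E)^c)\qquad\text{for all } i\in I,\ E\in\mathcal D.\tag{3}$$

Say that the players are *commonly certain of the model in $n$ pieces at $\omega$* if $I\times\mathcal D$ is a union of sets $\mathcal E_1,\dots,\mathcal E_n$ such that, for each $k$,
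$$\omega\in G\in\sigma(\{B_i(E)\mid(i,E)\in\mathcal E_k\})\quad\text{implies}\quad\omega\in C(G).$$
For $n=1$, this is common certainty of the value of $(t_{B_i})_{i\in I}$ at $\omega$ with respect to the product $\sigma$-algebra.

**Theorem 3.** *Let every $B_i$ be consistent, and let at least one of them be a $p$-belief operator with $p>1/2$. Then (3) holds iff the players are commonly certain of the model in at most $N(p)$ pieces at every state.*

The other players' beliefs need not be probabilistic. The reason is that (3) forces all players to share one lattice, and the pieces are determined by that lattice.

## 6 What Role Does Distributivity Play in Game-theoretic Analyses?

### 6.1 A Model of a Game and Rationality

A game specifies, for each player $i$, a non-empty, at most countable action set $A_i$ and a preference relation $\succcurlyeq_i$ on action profiles. A *model of the game* adds to a belief model a measurable strategy $\sigma_i:\Omega\to A_i$ for each $i$. Player $i$ is *certain of her strategy* if each $\sigma_i^{-1}(\{a\})$ is self-evident to her.

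I use the ordinal notion of rationality in [5]. Let
$$[a'\succ_i a]=\{\omega\mid(a',\sigma_{-i}(\omega))\succ_i(a,\sigma_{-i}(\omega))\},$$
$$\mathrm{RAT}_i=\{\omega\mid\omega\notin B_i([a'\succ_i\sigma_i(\omega)])\text{ for all }a'\in A_i\},\qquad\mathrm{RAT}_I=\bigcap_i\mathrm{RAT}_i.$$

A *process of IESDA* is a decreasing, possibly transfinite, sequence of product sets $S^\alpha$. It starts from all action profiles and takes intersections at limits. An action of $i$ removed at step $\alpha$ must be strictly dominated against $S^\alpha_{-i}$ by some action in $A_i$.

### 6.2 Distributivity and Iterated Dominance

The route to IESDA in [4, 5] passes through each player's correct belief in her own rationality. In [5, Theorem 2], that property is obtained with the help of Finite Conjunction. The next result uses neither.

**Theorem 4.**

1. *In a model of a game, let every player be consistent, introspective and certain of her strategy, and let every $\mathcal L_{B_i}$ be distributive. Then the actions taken at any state in $C(\mathrm{RAT}_I)$ survive every process of IESDA.*
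2. *Let $B$ be consistent and introspective on $(\Omega,\mathcal D)$, with $\mathcal L_B$ not distributive. Add one state $*$, and put $B_1(E)=B(E\cap\Omega)\cup(E\cap\{*\})$. There is a model of a $3\times2$ game on this space, with operator $B_1$ for player 1, in which both players are consistent, introspective and certain of their strategies, and an action eliminated by IESDA is taken at a state in $C(\mathrm{RAT}_I)$. If $B$ is a $p$-belief operator, so are both players' operators.*

One game serves for every $B$ in Part 2:

| | $\ell$ | $r$ |
|---|---|---|
| $x$ | $2,1$ | $1,0$ |
| $y$ | $1,1$ | $1,0$ |
| $z$ | $0,0$ | $0,0$ |

IESDA removes $z$, then $r$, and then $y$.

I discuss two implications. First, Part 1 covers players who are not certain of their type mappings and who are wrong about their own rationality. In Example 2 with $d=3$, the lattice is isomorphic to $\mathcal P(\{1,2,3\})$, although $n_B(0)\ge3$. Suppose this player takes $y$ on $\{0,1,2\}$ and $x$ at 3, while her opponent takes $\ell$ exactly on $\{0,1,3\}$. Then $\mathrm{RAT}_1=\{2,3\}$, which she wrongly believes at 0.

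Second, fix $p>1/2$ and consider introspective $p$-believers who are certain of their strategies. Common belief in rationality leads to IESDA in every model of every game iff $p>2/3$. Indeed, for $p>2/3$, Corollary 1 gives the median law. For $p\le2/3$, Example 1 and Part 2 give a counterexample with four states.

## Appendix: Proofs

### A.1 Section 3

**Proof of Lemma 1.** Under (i), Consistency gives $E\subseteq B(E)\subseteq B(E^c)^c\subseteq E$, which is (ii). Clearly (ii) implies (iii). The two introspection properties say that (iii) implies (i). ∎

**Proof of Theorem 1.** *Part 1.* By Lemma 1, $\mathcal L_B$ is the image of $B$ and is closed under complement. Monotonicity and Consistency give $B(\emptyset)=\emptyset$, so $\emptyset,\Omega\in\mathcal L_B$.

For $U,V\in\mathcal L_B$, the event $B(U\cup V)\in\mathcal L_B$ contains $U$ and $V$. If $W\in\mathcal L_B$ contains both, then $B(U\cup V)\subseteq B(W)=W$. So $B(U\cup V)$ is the join. The same argument applies to meets, and to arbitrary families when $\mathcal D=\mathcal P(\Omega)$. Set complement is an order-reversing involution, and $U\wedge U^c=B(\emptyset)=\emptyset$.

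*Part 2.* Let $L$ be the given ortholattice. Call $\omega\subseteq L$ *admissible* if $a\not\le b'$ for all $a,b\in\omega$, including $a=b$. Let $\Omega$ be the set of maximal admissible sets. By Zorn's lemma, every admissible set, such as $\{1\}$, extends to a member of $\Omega$.

By maximality, each $\omega\in\Omega$ is upward closed and contains 1. If $c\notin\omega$, then $c\le b'$ for some $b\in\omega$. (If the obstruction to adding $c$ is $c\le c'$, then $c=0$, and $b=1$ works.) Hence $b\le c'$ and $c'\in\omega$. So $\omega$ contains exactly one of $c$ and $c'$.

Put $[a]=\{\omega\mid a\in\omega\}$. Then $[a']=[a]^c$, and $a\le b$ implies $[a]\subseteq[b]$. If $a\not\le b$, then $\{a,b'\}$ is admissible, so $[a]\not\subseteq[b]$. For $E\subseteq\Omega$, define
$$B(E)=\Big[\bigvee\{a\mid[a]\subseteq E\}\Big].$$
This operator is monotone and fixes each $[a]$. Its image $\{[a]\mid a\in L\}$ is closed under complement. Hence $B$ is introspective and $\mathcal L_B\cong L$. Finally, $[a]\subseteq E$ and $[b]\subseteq E^c$ imply $a\le b'$. Taking joins over such $a$ and then over such $b$ gives $B(E^c)\subseteq B(E)^c$. ∎

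### A.2 Section 4

In Lemmas 2 and 3, $B$ is an introspective $p$-belief operator with $p>1/2$. Write $\mathcal L=\mathcal L_B$ and $\theta=2p-1$. Since $\mathcal L$ is closed under complement, for $U\in\mathcal L$,
$$s\in U\Rightarrow\tau(s)(U)\ge p,\qquad s\notin U\Rightarrow\tau(s)(U)\le1-p.\tag{4}$$
By continuity of measures, $B$ commutes with intersections of decreasing sequences. So $\mathcal L$ is closed under such intersections and, by complementation, under unions of increasing sequences.

If $U,V$ are incompatible at $\omega$, De Morgan's law gives $\omega\in U^c\vee V^c$. That is,
$$\tau(\omega)(U^c\cup V^c)\ge p.\tag{5}$$

I use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [15]. If $F_m$ is the empirical distribution function of $m$ independent real random variables with common distribution function $F$, then
$$\Pr(\sup|F_m-F|>\varepsilon)\le2e^{-2m\varepsilon^2}\quad\text{for all }\varepsilon>0.$$

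**Lemma 2.** *If $U_1,\dots,U_n$ are incompatible at $\omega$, then $\log_2n\le36/\theta^2$.*

**Proof.** Let $\mu=\tau(\omega)$ and $\mathcal O=\{W\in\mathcal L\mid\omega\notin W\}$.

*Step 1: maximal events.* I first find, for each $k$, an event $V_k\in\mathcal O$ containing $U_k^c$ such that
$$V_k\subseteq W\in\mathcal O\quad\text{implies}\quad\mu(W\setminus V_k)=0.\tag{6}$$
Start from $W_0=U_k^c$. Given $W_j$, choose $W_{j+1}\in\mathcal O$ containing $W_j$ with
$$\mu(W_{j+1})\ge\sup\{\mu(W)\mid W_j\subseteq W\in\mathcal O\}-\tfrac1{j+1}.$$
Then $V_k=\bigcup_jW_j$ lies in $\mathcal O$. Any $W$ as in (6) has $\mu(W)\le\mu(V_k)+1/(j+1)$ for all $j$, which proves (6).

By (4) and (5), $\mu(V_k)\le1-p$ and $\mu(V_k\cup V_l)\ge p$ for $k\ne l$. Hence
$$\mu(V_l\setminus V_k)\ge\theta\quad\text{for }k\ne l.\tag{7}$$

*Step 2: stability.* Call the atoms of the finite algebra generated by $V_1,\dots,V_n$ *cells*. Let $X$ be a union of cells with $\mu(X)<\theta$. Then $\mu(V_k\cup X)<1-p+\theta=p$. So $B(V_k\cup X)$ belongs to $\mathcal O$, and it contains $V_k$. By (6), $B(V_k\cup X)\setminus V_k$ is $\mu$-null.

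There are finitely many pairs $(k,X)$. Call a state *regular* if it lies in none of these null sets. Then $\mu$-almost every state is regular. For regular $s$, every $k$, and every union of cells $X$,
$$\mu(X)<\theta\ \text{ and }\ \tau(s)(V_k\cup X)\ge p\quad\text{imply}\quad s\in V_k.\tag{8}$$

Call a cell *heavy* if its $\mu$-measure is at least $\theta/2$. There are at most $2/\theta$ heavy cells. So there is a set $K\subseteq\{1,\dots,n\}$ with
$$|K|\ge n\,2^{-2/\theta}\tag{9}$$
such that all $V_k$ with $k\in K$ contain the same heavy cells.

*Step 3: approximate statistics determine membership.* Let $Z$ be the union of the $\mu$-null cells, and let $q$ be the number of other cells. For each state $s$, list these $q$ cells as $P^s_1,\dots,P^s_q$ so that the ratios
$$\rho_j^s=\tau(s)(P_j^s)/\mu(P_j^s)$$
are non-increasing. Break ties by a fixed order, so that the list is a measurable function of $s$. Put
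$$H^s_j=P_1^s\cup\dots\cup P_j^s,\qquad\varphi_k^s(j)=\mu(V_k\cap H_j^s).$$

*Claim.* If $s$ is regular, $k,l\in K$, and $\max_j|\varphi_k^s(j)-\varphi_l^s(j)|\le\theta/2$, then $s\in V_k$ iff $s\in V_l$.

By symmetry, it suffices to assume $s\in V_l$ and show $s\in V_k$. Collect the non-null cells of $V_l\setminus V_k$ in the order of the list. Stop as soon as their total $\mu$-measure reaches $\theta/2$, or when none is left. Let $X'$ be their union, and let $X=X'\cup Z$. No cell of $V_l\setminus V_k$ is heavy, so $\mu(X)<\theta$. For every $j$,
$$\mu((V_k\cup X)\cap H_j^s)\ge\mu(V_l\cap H_j^s).\tag{10}$$
This is immediate if $(V_l\setminus V_k)\cap H_j^s\subseteq X'$. Otherwise the collection stopped before the end of $H_j^s$, so $X'\subseteq H_j^s$ and $\mu(X')\ge\theta/2$. The left side of (10) is then $\varphi_k^s(j)+\mu(X')\ge\varphi_l^s(j)$.

Set $\rho^s_{q+1}=0$. For any union of cells $G$, summation by parts gives
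$$\tau(s)(G)=\tau(s)(G\cap Z)+\sum_{j=1}^q(\rho_j^s-\rho_{j+1}^s)\,\mu(G\cap H_j^s).$$
The coefficients are non-negative and $Z\subseteq X$. So (10) yields $\tau(s)(V_k\cup X)\ge\tau(s)(V_l)\ge p$. By (8), $s\in V_k$. This proves the Claim.

*Step 4: prediction from a sample.* Let $\kappa$ be uniform on $K$. Independently of $\kappa$, draw independent states $R_1,R_2,\dots$ from $\mu$. Let $Y_a$ be the indicator of $R_a\in V_\kappa$. Let $T_a$ record the cell containing $R_a$ and the list attached to $R_a$ in Step 3. Each $T_a$ takes finitely many values.

For $m\ge1$, predict $Y_{m+1}$ as follows. With $s=R_{m+1}$, compute
$$\hat\varphi(j)=\frac1m\sum_{a=1}^mY_a\,\mathbf 1\{R_a\in H^s_j\},\qquad j=1,\dots,q.$$
Choose the least $\hat k\in K$ minimizing $\max_j|\hat\varphi(j)-\varphi^s_{\hat k}(j)|$, and predict $\mathbf 1\{s\in V_{\hat k}\}$. This prediction is a function of $T_1,\dots,T_{m+1}$ and $Y_1,\dots,Y_m$.

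Condition on $\kappa$ and $s$. Almost surely, no $R_a$ lies in $Z$. For $a\le m$, let $\xi_a$ be the position of the cell of $R_a$ in the list of $s$ if $Y_a=1$, and let $\xi_a=q+1$ otherwise. The $\xi_a$ are independent and identically distributed. At $j\le q$, their distribution function is $\varphi^s_\kappa(j)$ and their empirical distribution function is $\hat\varphi(j)$. Hence
$$\max_j|\hat\varphi(j)-\varphi^s_\kappa(j)|\le\theta/4$$
except with probability at most $2e^{-m\theta^2/8}$.

When this inequality holds, the choice of $\hat k$ gives $\max_j|\varphi^s_{\hat k}(j)-\varphi^s_\kappa(j)|\le\theta/2$. Since $s$ is almost surely regular, the Claim shows that the prediction is then correct. Its error probability therefore satisfies
$$e_m\le2e^{-m\theta^2/8}.$$

*Step 5: counting.* Let $\mathsf H$ denote entropy in bits and $h$ the binary entropy function. Fano's inequality and the standard bound $h(u)\le2\sqrt{u(1-u)}$ give
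$$\mathsf H(Y_{m+1}\mid T_{\le m+1},Y_{\le m})\le h(e_m)\le\min\{1,\,2\sqrt2\,e^{-m\theta^2/16}\}.$$
Use the chain rule and the fact that conditioning does not increase entropy. For every $M$,
$$\begin{aligned}\mathsf H(Y_{\le M}\mid T_{\le M})&\le1+\int_0^\infty\min\{1,\,2\sqrt2\,e^{-u\theta^2/16}\}\,du\\&=1+\frac{16\,(1+\ln(2\sqrt2))}{\theta^2}\ \le\ 1+\frac{33}{\theta^2}.\end{aligned}$$

Since $\kappa$ is independent of $T_{\le M}$,
$$\log_2|K|=\mathsf H(\kappa\mid T_{\le M})\le\mathsf H(Y_{\le M}\mid T_{\le M})+\mathsf H(\kappa\mid T_{\le M},Y_{\le M}).$$
By (7), the probability that $R_1,\dots,R_M$ fail to distinguish some two of the $V_k$ is at most $n^2(1-\theta)^M$. When they distinguish all pairs, $(T_{\le M},Y_{\le M})$ determines $\kappa$. So the last term tends to zero as $M\to\infty$. By (9) and $\theta\le1$,
$$\log_2n\le\frac2\theta+1+\frac{33}{\theta^2}\le\frac{36}{\theta^2}.\qquad∎$$

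**Lemma 3.** *Let $n$ be the largest size of a family incompatible at $\omega$. Then $\mathcal L$ is a union of collections $\mathcal G_1,\dots,\mathcal G_n$ with the following property: if $\omega\in G\in\sigma(\mathcal G_k)$, then $\omega\in W\subseteq G$ for some $W\in\mathcal L$.*

**Proof.** The number $n$ is finite by Lemma 2, and $n\ge1$ because $\Omega\in\mathcal L$. Let $U_1,\dots,U_n$ be incompatible at $\omega$, and put
$$\mathcal F_k=\{U\in\mathcal L\mid\omega\in U\wedge U_k\}.$$
Every $U\in\mathcal L$ containing $\omega$ lies in some $\mathcal F_k$, since otherwise it could be added to the family. Each $\mathcal F_k$ is closed under $\wedge$. Indeed, if $U,V\in\mathcal F_k$ and $\omega\notin U\wedge V\wedge U_k$, then replacing $U_k$ by the two events $U\wedge U_k$ and $V\wedge U_k$ would give a larger incompatible family.

Let $\mathcal G_k$ consist of the members of $\mathcal F_k$ and their complements. These collections cover $\mathcal L$. Suppose $\omega\in G\in\sigma(\mathcal G_k)$. Then $G\in\sigma(F_1,F_2,\dots)$ for some sequence in $\mathcal F_k$. No event in this $\sigma$-algebra separates two points of $\bigcap_jF_j$, and this intersection contains $\omega$. Hence $\bigcap_jF_j\subseteq G$.

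The events $F_1\wedge\dots\wedge F_j$ form a decreasing sequence in $\mathcal F_k$. Their intersection $W$ belongs to $\mathcal L$ and satisfies $\omega\in W\subseteq G$. ∎

**Proof of Theorem 2.** *Part 1.* Take the collections of Lemma 3, and put $\mathcal E_k=\{E\mid B(E)\in\mathcal G_k\}$. They cover $\mathcal D$. The preimage under $t_B$ of a set in $\sigma(\{\beta_E\mid E\in\mathcal E_k\})$ is an event $G\in\sigma(\mathcal G_k)$. If $\omega\in G$, then $\omega\in W=B(W)\subseteq B(G)$ for the event $W$ of Lemma 3. Hence $n_B(\omega)\le n$, and Lemma 2 gives the upper bound.

The lower bound follows from Example 2 and (1). It is at least 3 when $p\le2/3$. If $U,V$ are incompatible at $\omega$, then (4) and (5) give
$$2p-1\le\tau(\omega)(U\cap V)\le1-p,$$
so $p\le2/3$. Thus $n=1$ when $p>2/3$.

*Part 2.* Let $\Omega=[0,1]$, with its Borel sets and Lebesgue measure $\lambda$. Put
$$\tau(s)=\tfrac p2\,\delta_s+(1-\tfrac p2)\lambda,\qquad c=\frac p{2-p}\le\frac13.$$
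Then $B(E)=\emptyset$ if $\lambda(E)<c$, $B(E)=E$ if $c\le\lambda(E)<2c$, and $B(E)=\Omega$ if $\lambda(E)\ge2c$. In the middle case $\lambda(E^c)>1-2c\ge c$, so $E^c$ is self-evident. Hence $B$ is introspective.

At any $\omega$, any finitely many of the events $\{\omega\}\cup[u,u+c]$, $0\le u\le1-c$, are incompatible. By (1), $n_B(\omega)=\infty$. ∎

**Proof of Corollary 1.** I prove a statement about a single state, for any consistent and introspective $B$. If $n_B(\omega)\le N$, $n=2N+1$, and $\omega$ belongs to the left side of (2), then $\omega$ belongs to the right side.

Since $\omega\in U_k\vee U_l$ for all $k\ne l$, the complements of those $U_k$ that miss $\omega$ are incompatible at $\omega$. By (1), there are at most $N$ such indices. So $\omega\in U_k$ for at least $N+1$ indices. By (1) again, $\omega\in U_k\wedge U_l$ for two of them. This proves the statement, and (2) follows.

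For any $n\ge2$ distinct lines through the origin of a plane, the left side of (2) is the plane and the right side is the zero subspace. This rules out the embedding. It also shows that $n_B\equiv\infty$ whenever $\mathcal L_B$ is the lattice of subspaces of a plane. ∎

### A.3 Section 5

**Proof of Theorem 3.** Common certainty in pieces implies (3), because $B_i(E)$ and its complement belong to one of the $\sigma$-algebras at each state.

Conversely, assume (3). Since $C(G)\subseteq B_j(G)$ for all $G$ and $j$, both $B_i(E)$ and $B_i(E)^c$ are self-evident to every player. So all players are introspective. By Lemma 1, all $\mathcal L_{B_i}$ equal one collection $\mathcal L$, whose members are publicly evident.

Fix $\omega$ and apply Lemma 3 to the player with the $p$-belief operator. By (1), it gives $n\le N(p)$ collections. Put $\mathcal E_k=\{(i,E)\mid B_i(E)\in\mathcal G_k\}$. These sets cover $I\times\mathcal D$. If $\omega\in G\in\sigma(\mathcal G_k)$, take $W\in\mathcal L$ with $\omega\in W\subseteq G$. Then $W$ is publicly evident and $W=B_I(W)\subseteq B_I(G)$. Hence $\omega\in C(G)$. ∎

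### A.4 Section 6

**Proof of Theorem 4.** *Part 1.* Let $F$ be publicly evident with $F\subseteq B_I(\mathrm{RAT}_I)$. I show by induction that all profiles played on $F$ lie in $S^\alpha$. Only the successor step needs an argument.

Suppose that $a\in A_i$ is removed at step $\alpha$, being dominated by $a'$. By the induction hypothesis, $F\subseteq[a'\succ_ia]$. Put $Y=B_i(F)\supseteq F$ and $G=\sigma_i^{-1}(\{a\})$. The event $G$ is self-evident. So is $G^c$, by Monotonicity, since it is a union of self-evident events. By Lemma 1, $G,Y\in\mathcal L_{B_i}$.

Player $i$ is irrational on $G\cap Y$. Hence, with operations taken in $\mathcal L_{B_i}$,
$$F\subseteq B_i(\mathrm{RAT}_I)\subseteq B_i(G^c\cup Y^c)=(G\wedge Y)^c.$$
Applying $B_i$ gives $Y\subseteq(G\wedge Y)^c$. As $G\wedge Y\subseteq Y$, it follows that $G\wedge Y=\emptyset$. By distributivity,
$$Y=(Y\wedge G)\vee(Y\wedge G^c)=Y\wedge G^c\subseteq G^c.$$
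So $a$ is not played on $F$.

*Part 2.* I first show that there are $G,Y\in\mathcal L_B$ with $G\wedge Y=\emptyset$ and $G\cap Y\ne\emptyset$. Suppose not, so that members with empty meet are disjoint. Take $U,V,W\in\mathcal L_B$ and put $D=(U\wedge V)\vee(U\wedge W)$. The event $U\wedge D^c$ has empty meet with $V$ and with $W$. So it is contained in $V^c\wedge W^c=(V\vee W)^c$. Then $U\wedge(V\vee W)$ has empty meet with $D^c$, so it is contained in $D$. The reverse inclusion holds in every lattice. Thus $\mathcal L_B$ is distributive, a contradiction.

Fix such $G$ and $Y$. There is a state $\omega^\circ\in Y\setminus G$, since otherwise $G\wedge Y=Y\neq\emptyset$. Let $\Omega^*=\Omega\cup\{*\}$, with the $\sigma$-algebra generated by $\mathcal D$. Define a model of the game in Section 6.2 as follows.

- Player 1 has the operator $B_1$. She plays $y$ on $G$, $x$ on $\Omega\setminus G$, and $z$ at $*$.
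- On $Y$, player 2 believes exactly the events containing $\omega^\circ$, and she plays $\ell$.
- On $\Omega^*\setminus Y$, player 2 believes exactly the events containing $*$, and she plays $r$.

Both players are consistent, introspective and certain of their strategies. The beliefs added in this construction are given by point masses. So both operators are $p$-belief operators if $B$ is.

Player 2 is rational everywhere. Indeed, $[r\succ_2\ell]=\emptyset$, and she does not believe $[\ell\succ_2r]=\Omega$ where she plays $r$. Player 1 is rational where she plays $x$, and irrational at $*$. Where she plays $y$, she is irrational exactly when she believes $[x\succ_1y]=Y$, that is, on $G\cap Y$. Therefore
$$\mathrm{RAT}_I=\Omega\setminus(G\cap Y).$$

By De Morgan's law, $B_1(\mathrm{RAT}_I)=\Omega\setminus(G\wedge Y)=\Omega$. Since $\omega^\circ\in\mathrm{RAT}_I$, also $Y\subseteq B_2(\mathrm{RAT}_I)$. The event $Y$ is publicly evident, so $Y\subseteq C(\mathrm{RAT}_I)$. Yet the eliminated action $y$ is played on the non-empty event $G\cap Y$. ∎
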